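# An Exponential Lower Bound for Continuation Methods with Matrix-Dependent Weights on $P$-Matrix Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Path-following methods, interior point methods among them, are shown to need exponentially many steps on linear complementarity problems with $P$-matrices when their weights are chosen from the matrix alone. Given $M$, $q$ and weight vectors $a,b\ge 0$, such a method tracks the solutions of

$$(x_1y_1,\dots,x_ny_n,\ y-Mx-q)=(\mu a,\zeta b)\quad\text{and}\quad (x,y)\ge 0 \tag{$*$}$$

as $\mu$ and $\zeta$ tend to zero. We count the segments of polygonal curves that stay in a multiplicative neighborhood of these solutions, start with an error of at least one in every index, and end at an accurate solution. We construct families of nonnegative $n\times n$ $P$-matrices, with entries of $O(n)$ bits, for which the following hold.

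1. For all $a,b\ge0$ there is a $q$, of length polynomial in $n$ and the length of $(a,b)$, such that every such curve has at least $2^{n/6-2}$ segments. The two parameters may be controlled adaptively, and the neighborhood may have width $2^n$.

2. With $D$ weight vectors and $D$ adaptively controlled parameters, the bound is $2^{n/(3D)-2}$.

For monotone schedules fixed in advance, a superpolynomial bound also holds against random weights. The construction shows that $1/2$ is the exact exponent of the handicap in the worst-case number of segments. The restriction that the weights do not depend on $q$ cannot be dropped.

## 1. Introduction

We write $R^n_+$ for the nonnegative orthant, $e$ for the vector of ones, $\|\cdot\|$ for the maximum norm, and $X$ for $\operatorname{diag}x$. Given $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem is

LCP$[M,q]$: Find $(x,y)\ge 0$ with $y=Mx+q$ and $Xy=0$.

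If $M$ is a *$P$-matrix*, i.e., all its principal minors are positive, then there is exactly one solution for every $q$. Put

$$F(x,y)=(Xy,\ y-Mx-q). \tag{1}$$

Kojima, Megiddo and Mizuno [9] observed that pivoting and interior point methods can both be viewed as ways of following the solutions of

$$F(x,y)=(\mu a,\zeta b)\quad\text{and}\quad(x,y,\mu,\zeta)\ge0. \tag{2}$$

They established bounded trajectories for several classes of problems that are not monotone. These include $P$-matrices, $L_*$-matrices and, after a transformation, strictly feasible problems with copositive-plus matrices. Their framework leaves two decisions to the designer of a method:

(i) the choice of the weights $a$ and $b$, and

(ii) the rule for driving $\mu$ and $\zeta$ to zero, which may be fixed in advance or adaptive.

They did not estimate the number of steps. The following is known about it.

**(a)** $a=0$. This is Lemke's method [13] with covering vector $b$. Murty [17] showed that it can take exponentially many pivots when $b=e$. Fearnley, Jurdziński and Savani [6] proved such a bound for problems arising from games, and noted that their bound is specific to this $b$.

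**(b)** $b=0$ and $a>0$. This gives the feasible interior point methods. The *handicap* of $M$ is the least $\kappa\ge0$ such that

$$x^TMx+4\kappa\sum_j\max\{0,x_j[Mx]_j\}\ge0\quad\text{for every }x\in R^n. \tag{3}$$

It is finite for every $P$-matrix. From a well-centered start, $O((1+\kappa)\sqrt n\,L)$ iterations suffice for an input of length $L$ [10]; see [14] for recent work on the number of Newton steps. The handicap can be exponentially large [4; 8], but this alone gives no lower bound on the number of iterations. E.-Nagy and Végh [5] obtained an algorithm governed by the least handicap attainable by diagonal scaling. The exponential lower bounds of [1; 3] concern linear programs whose data have exponentially many bits, so they are polynomial in $L$.

**(c)** $a\neq0$ and $b\ne0$. This includes the infeasible interior point methods. The solutions of (2) form a surface on which a method may choose its own route; see [15].

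The question is whether some choice in (i) and (ii) carries the polynomial behavior of interior point methods from monotone problems over to $P$-matrices. We know of no earlier lower bound in cases (b) and (c) that is superpolynomial in $L$. A triangular matrix cannot give such a bound for all weights: a triangular $P$-matrix becomes positive definite after a diagonal scaling, and a scaling merely changes $a$ and $b$.

Our main purpose is to answer the question negatively for weights that depend on $M$ but not on $q$. The dependence on $M$ is arbitrary, and the rule in (ii) may use full knowledge of $q$ and even of the solution. Theorem 4.3 allows $D$ weight vectors with $D$ independent parameters. It gives a lower bound of $2^{n/(3D)-2}$ steps for methods that start far from complementarity and stay in a wide neighborhood of the resulting solution set. Our matrices are nonnegative and have a unit diagonal, so they are also $L_*$-matrices and copositive-plus.

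We also prove two complements. Theorem 4.5 treats random weights under monotone schedules fixed in advance. Theorem 4.6 shows that the worst-case number of segments grows like $\sqrt\kappa$, up to factors polynomial in the dimension and the number of digits of accuracy.

The matrix consists of three copies of Murty's triangular matrix [17], joined in an odd cycle like the one underlying the examples of Morris [16]. Whichever index is perturbed most, a suitable $q$ cuts the cycle just before that index. The perturbation is then amplified and fed into a triangular part, which folds it exponentially many times. Adaptive control is handled by taking one such block per parameter and scaling the blocks by the dual solution of an assignment problem [12]. The idea of measuring a method by the number of segments in a wide neighborhood comes from [1; 2].

## 2. Targets and neighborhoods

For $(x,y)\ge0$, write $r=y-Mx-q$. The *defects* of $(x,y)$ are the $2n$ numbers

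$$\delta_{j,0}=\sqrt{x_jy_j}\quad\text{and}\quad\delta_{j,1}=|r_j|\qquad(j=1,\dots,n).$$

The point is an *$\epsilon$-solution* if all its defects are at most $\epsilon$. It is *cold* if $\max\{\delta_{j,0},\delta_{j,1}\}\ge1$ for every $j$. The hard instances in Section 4 all have $\|q\|\le1$.

A *target* is a vector $(p,\rho)\in R^{2n}_+$. For an integer $\omega\ge1$, a vector $(p',r)\in R^{2n}$ is *$\omega$-close* to the target $(p,\rho)$ if

$$\frac{p_j}{\omega}\le p_j'\le\omega p_j\quad\text{and}\quad\frac{\rho_j}{\omega}-\sqrt{p_j}\le|r_j|\le\omega\rho_j+\sqrt{p_j}\qquad(j=1,\dots,n). \tag{4}$$

Given a set $C$ of targets, let $N_\omega(C)$ consist of the points $(x,y)\ge0$ for which $F(x,y)$ is $\omega$-close to a member of $C$. A *run to accuracy $\epsilon$* is a continuous curve in $N_\omega(C)$ from a cold point to an $\epsilon$-solution. The associated targets need not vary monotonically, or even continuously, along a run.

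The system (2) corresponds to the cone

$$C=\{(\mu a,\zeta b):\mu,\zeta\ge0\}.$$

The three cases of Section 1 fit this definition as follows.

In (a), Lemke's path is a run, provided we start it far enough out on its primary ray.

In (b), the usual wide neighborhood consists of the feasible points with $x_jy_j\ge\gamma x^Ty/n$ for all $j$. It is contained in $N_\omega(C)$ for $a=e$ and $\omega\ge\max\{n,1/\gamma\}$.

In (c), the initial residual usually involves $q$, and the terms $\sqrt{p_j}$ in (4) allow for this. Suppose $(x^1,y^1)$ is chosen from $M$, with $a=X^1y^1\ge e$. Suppose the method keeps the products within a factor $\omega$ of $\mu a$ and keeps

$$r=\zeta(y^1-Mx^1-q),\qquad \zeta\le\mu\le1.$$

Put $b_j=|[y^1-Mx^1]_j|$. If $\|q\|\le1$, then $|r_j|$ differs from $\zeta b_j$ by at most $\zeta\le\sqrt{\mu a_j}$. Hence (4) holds with weights that do not involve $q$.

We say that a curve *oscillates $N$ times* if some affine function of $x$ takes nonzero values of alternating signs at $N+1$ successive points of the curve.

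A *damped Newton step* from $z=(x,y)$ toward $\bar F\in R^{2n}$ leads to $z^+=z+\alpha\,dz$, where $F'(z)\,dz=\bar F-F(z)$ and $0<\alpha\le1$.

**Lemma 2.1.**

(i) *If a curve oscillates $N$ times and consists of $J$ polynomially parametrized arcs of degree at most $d$, then $Jd\ge N$.*

(ii) *Let $C$ be convex, and consider a damped Newton step with $z,z^+\ge0$. Suppose that each of $F(z)$, $F(z^+)$ and $\bar F$ is $\omega$-close to a member of $C$, and that their residual parts lie in a common closed orthant. Then the segment from $z$ to $z^+$ lies in $N_\omega(C)$.*

*Proof:* (i): Add a small constant to the affine function, so that the signs still alternate and the function does not vanish at an endpoint of any arc. It then has at least $N$ zeros along the curve, and at most $d$ on each arc.

(ii): Since $F$ is quadratic, for $0\le s\le1$ we have

$$F(z+s\alpha\,dz)=(1-s)(1+s-s\alpha)F(z)+s(1-s)\alpha\bar F+s^2F(z^+).$$

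The three coefficients are nonnegative and sum to one. When $r$ is confined to an orthant, the conditions (4) are jointly convex in $(p,\rho,p',r)$. ∎

A lower bound on oscillation therefore bounds the number of pivots, of Newton steps, or of higher-order steps of a method.

## 3. A cyclic $P$-matrix

Fix integers $k\ge2$ and $\theta\ge1$, and set

$$G=8\theta^2,\qquad K=\big\lceil\sqrt{k2^k}\,\big\rceil,\qquad H=GK,\qquad\Gamma=60kGH^2. \tag{5}$$

We use $n_0=3(k+1)$ indices $(h,i)$, where $h\in\{0,1,2\}$ is taken modulo 3 and $0\le i\le k$. For $x\in R^{n_0}$, let

$$v_{h,i}(x)=Kx_{h,0}+2(x_{h,1}+\dots+x_{h,i})\qquad(0\le i\le k).$$

Define the matrix $M_0$ by $M_0x=x+u(x)$, where

$$\begin{aligned}u_{h,i}(x)&=v_{h,i-1}(x)\qquad(1\le i\le k),\\ u_{h,0}(x)&=G\big(v_{h-1,k}(x)+2Kx_{h-1,0}\big).\end{aligned} \tag{6}$$

The diagonal entries of $M_0$ are 1, and the other entries belong to $\{0,2,K,2G,3H\}$.

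**Lemma 3.1.** *Let $x\in R^{n_0}$ and $\pi\ge0$, and suppose $x_j[M_0x]_j\le\pi^2$ for every $j$. Then*

$$\|x\|\le\Gamma\pi\quad\text{and}\quad\|u(x)\|\le\Gamma\pi.$$

*Consequently, $M_0$ is a $P$-matrix with handicap at most $n_0\Gamma^2/16$.*

*Proof:* Write $u=u(x)$ and $y=x+u$. For every $j$ there are $\lambda_j\in[0,1]$ and $\eta_j\in[-\pi,\pi]$ such that

$$x_j=-\lambda_ju_j+\eta_j. \tag{7}$$

Indeed, if $x_jy_j\le0$ we can take $\eta_j=0$. Otherwise $|x_j|\le\pi$ or $|y_j|\le\pi$, and we take $\lambda_j=0$ or $\lambda_j=1$, respectively.

By (6) and (7),

$$v_{h,i}=(1-2\lambda_{h,i})v_{h,i-1}+2\eta_{h,i}.$$

Put $\xi_h=x_{h,0}$. By induction, each $v_{h,i}$ is within $2k\pi$ of $gK\xi_h$ for some $g\in[-1,1]$. It follows that

$$u_{h,0}=\alpha_h\xi_{h-1}+\beta_h,\qquad H\le\alpha_h\le3H,\qquad|\beta_h|\le2kG\pi. \tag{8}$$

With $E=3kG\pi$, relations (7) and (8) give

$$|\xi_h|\le3H|\xi_{h-1}|+E. \tag{9}$$

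Two of the three numbers $\xi_h$ have a nonnegative product. By cyclic symmetry we may assume $\xi_0\xi_2\ge0$. The hypothesis at the index $(0,0)$ then yields

$$\xi_0^2+H|\xi_0\xi_2|\le\pi^2+|\beta_0||\xi_0|.$$

Hence

$$|\xi_0|\le\pi+|\beta_0|\le E\quad\text{and}\quad H|\xi_0\xi_2|\le\pi^2+\beta_0^2/4\le E^2.$$

From (9) we get $|\xi_1|\le4HE$ and $|\xi_2|\le9H^2|\xi_0|+4HE$. Multiplying the last inequality by $|\xi_2|$ gives

$$\xi_2^2\le9HE^2+4HE|\xi_2|,$$

so that $|\xi_2|\le6HE$. Thus $|\xi_h|\le18kGH\pi$ for every $h$. Therefore

$$|u_{h,0}|\le56kGH^2\pi\quad\text{and}\quad|u_{h,i}|\le18kH^2\pi+2k\pi\quad(i\ge1).$$

Together with (7), this proves both bounds.

Taking $\pi=0$, we see that every $x\ne0$ has an index with $x_j[M_0x]_j>0$. This property characterizes $P$-matrices [7]. Finally, for $x\neq0$ take $\pi^2=\max_jx_jy_j$. Then

$$x_jy_j=x_j(x_j+u_j)\ge-u_j^2/4\ge-\Gamma^2\pi^2/4$$

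for every $j$, and (3) follows with $\kappa=n_0\Gamma^2/16$. ∎

The next lemma says that any one defect can be made expensive to remove.

**Lemma 3.2.** *For every index $j$ and every $\tau\in\{0,1\}$ there is an integer vector $q(j,\tau)$, with $\|q(j,\tau)\|\le\Gamma^3$, that has the following property. Consider a continuous curve of points $(x,y)\ge0$, with defects measured for* LCP$[M_0,q(j,\tau)]$*. Suppose that*

(i) *every point of the curve is a $1$-solution,*

(ii) *its first point has $\delta_{j,\tau}\ge1/\theta$, and*

(iii) *its last point is a $\Gamma^{-3}$-solution.*

*Then the curve oscillates $2^{k-1}$ times.*

*Proof:* By cyclic symmetry we may assume that $j$ is one of $(0,1),\dots,(0,k),(1,0)$. We call $(2,1),\dots,(2,k)$ the *folding* indices. The *relays* are $(2,0)$ and, unless it equals $j$, also $(1,0)$. All remaining indices other than $j$ are *idle*. Put

$$c=12k,\qquad Z=2^{k-1}c\le6K^2,\qquad S=\Gamma^2,\qquad d_i=2^{k-i}c-Z.$$

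Define $q(j,\tau)=\hat y-M_0\hat x$, where

$$(\hat x_l,\hat y_l)=\begin{cases}(0,S)&\text{if $l$ is idle,}\\ (S,0)&\text{if $l$ is a relay, or if $l=j$ and $\tau=1$,}\\ (0,0)&\text{if $l=j$ and $\tau=0$,}\\ (0,d_i)&\text{if $l=(2,i)$ with $i\ge1$.}\end{cases}$$

Then $\|q(j,\tau)\|\le S(1+9H)\le\Gamma^3$. For a point $(x,y)$, write

$$\Delta=x-\hat x,\qquad u=u(\Delta),\qquad z=K\Delta_{2,0}.$$

In this notation,

$$y=\hat y+\Delta+u+r. \tag{10}$$

We first show that an affine function of $x$ stays near a sawtooth function of $z$. We then show that $|z|$ is large at the first point and small at the last.

*The sawtooth.* For $1\le i\le k$, put

$$U_i=v_{2,i-1}(\Delta)+d_i,\qquad V_i=U_i+2x_{2,i}=v_{2,i}(\Delta)+d_i.$$

Then $U_1=z$, and $U_i=V_{i-1}-2^{k-i}c$ for $i\ge2$. For $l=(2,i)$, equation (10) reads $y_l-x_l=U_i+r_l$. Hence

$$V_i=x_l+y_l-r_l=\sqrt{(U_i+r_l)^2+4x_ly_l}-r_l.$$

This is Smale's regularization of the absolute value, as used in [9]. By (i), $V_i$ is within 4 of $|U_i|$.

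Define $T_1(z)=|z|$ and $T_i(z)=|T_{i-1}(z)-2^{k-i}c|$. By induction,

$$|V_k-T_k(z)|\le4k \tag{11}$$

at every point of the curve. The function $T_k$ is 1-Lipschitz and maps $[-Z,Z]$ into $[0,c]$.

Suppose $|z|=tc$ for an integer $t$ with $0\le t\le2^{k-1}$. Then $T_{k-1}(z)/c$ belongs to $\{0,1,2\}$ and has the parity of $t$. Therefore

$$T_k(z)=c\ \text{ if $t$ is even},\qquad T_k(z)=0\ \text{ if $t$ is odd}. \tag{12}$$

*The first point.* We claim that $|z|\ge Z$ there. Two consequences of (10) and (i) will be used repeatedly. Let $l$ be an index with $|u_l|\le\Gamma$. If $l$ is idle, then $y_l\ge S-\Gamma-1\ge S/2$, and so

$$0\le\Delta_l=x_l\le2/S. \tag{13}$$

If $\hat x_l=S$, then $x_l=S+y_l-u_l-r_l\ge S/2$, and so

$$|\Delta_l+u_l+r_l|=y_l\le2/S\le1/\Gamma. \tag{14}$$

There are at most $2k+1$ idle indices, and no entry of $M_0$ exceeds $3H$. Hence the idle indices satisfying (13) contribute at most $6(2k+1)H/S\le1/\Gamma$ to any component of $u$.

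Assume now that $|z|<Z$. By (11),

$$|v_{2,k}(\Delta)|=|V_k-d_k|\le Z+4k\le2Z.$$

Thus $|u_{0,0}|\le4GZ\le\Gamma$, and (13) holds at the idle index $(0,0)$. We proceed through the indices in the order

$$(0,0),\dots,(0,k),\ (1,0),\dots,(1,k),\ (2,0).$$

After the first index, each $u_l$ involves only earlier components of $\Delta$. All indices before $j$ are idle. By induction they satisfy (13), and $|u_j|\le1/\Gamma$. We next verify that

$$\frac1{3\theta^2}\le|\Delta_j|\le3. \tag{15}$$

If $\tau=0$, then $\Delta_j=x_j$, $|y_j-x_j|\le2$ and $x_jy_j\le1$. So $x_j,y_j\le3$, and (ii) gives $x_j\ge1/(3\theta^2)$. If $\tau=1$, then (14) gives $|\Delta_j+r_j|\le2/\Gamma$, while $1/\theta\le|r_j|\le1$. This proves (15) in both cases.

Suppose $j\ne(1,0)$. Each index $l$ strictly between $j$ and $(1,0)$ is idle and, by induction, has $|u_l|\le6+1/\Gamma$ and satisfies (13). Therefore $|u_{1,0}-2G\Delta_j|\le1/\Gamma$, and (14) gives

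$$|\Delta_{1,0}+2G\Delta_j|\le2.$$

By (15), $16/3\le2G|\Delta_j|\le6G$. Whether or not $j=(1,0)$, we conclude that

$$\frac1{3\theta^2}\le|\Delta_{1,0}|\le7G.$$

In the same way, the idle indices $(1,1),\dots,(1,k)$ have $|u_l|\le7GK+1\le\Gamma$ and satisfy (13). Hence $|u_{2,0}-3H\Delta_{1,0}|\le1/\Gamma$, and in particular $|u_{2,0}|\le21GH+1\le\Gamma$. Now (14) gives

$$|\Delta_{2,0}|\ge H/\theta^2-2=8K-2\ge6K.$$

Thus $|z|\ge6K^2\ge Z$, contrary to our assumption. The claim is proved.

*The last point.* Let $x^*$ agree with $\hat x$ outside the folding indices, and set $x^*_{2,i}=\max\{0,-U_i\}$ successively for $i=1,\dots,k$. Put $y^*=M_0x^*+q(j,\tau)$. The folding indices satisfy the complementarity conditions by construction. At the other indices, $y^*$ agrees with $\hat y$, except that $y^*_{0,0}\ge S$. So $(x^*,y^*)$ is the solution, and it has $z=0$.

Let $(x,y)$ be an $\epsilon$-solution, and put $w=x-x^*$. For every $l$,

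$$w_l[M_0w]_l=(x_l-x_l^*)(y_l-y_l^*)-w_lr_l\le\epsilon^2+\epsilon\|w\|.$$

Lemma 3.1 gives $\|w\|^2\le\Gamma^2(\epsilon^2+\epsilon\|w\|)$, whence $\|w\|\le2\Gamma^2\epsilon$. By (iii), the last point has $|z|\le2K/\Gamma\le1$.

*Conclusion.* By continuity, $|z|$ takes the values $tc$ for $t=2^{k-1},\dots,2,1$ in this order along the curve. By (11) and (12), the affine function $V_k-6k$ is positive at these points for even $t$ and negative for odd $t$. It is positive at the last point as well, since $T_k(z)\ge c-1$ there. This gives $2^{k-1}+1$ alternating values. ∎

## 4. Lower bounds on the number of steps

Given positive integers $\omega$ and $D$, we use the construction of Section 3 with

$$\Lambda=8\omega^3D\quad\text{and}\quad\theta=4\omega^2D\Lambda. \tag{16}$$

In the lower bounds below, $M$ is a direct sum of copies of $M_0$, which we call *blocks*. It is a nonnegative integer $P$-matrix with a unit diagonal, and its entries have $O(k+\log\omega D)$ bits. The part of $q$ in block $\nu$ is denoted by $q^\nu$.

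The *sizes* of a target $(p,\rho)$ are the numbers

$$\sigma_{j,0}=\Lambda\sqrt{p_j}\quad\text{and}\quad\sigma_{j,1}=\rho_j.$$

Suppose that block $\nu$ has been given a scale $s_\nu\in(0,1]$, and let $j$ belong to this block. We call the pair $(j,\tau)$ *large* for a target if $\sigma_{j,\tau}\ge s_\nu/(2\omega)$, and *visible* if $\sigma_{j,\tau}\ge s_\nu/(4\omega D)$.

**Lemma 4.1.** *Let $I$ be a nonempty set of blocks. For each $\nu\in I$, choose a scale $s_\nu$ and a pair $(j_\nu,\tau_\nu)$ in that block, and let $q^\nu=s_\nu q(j_\nu,\tau_\nu)$. Suppose that whenever a target in $C$ has a large pair in a block of $I$, one of the chosen pairs is visible for that target. Then every run in $N_\omega(C)$ to accuracy $\Gamma^{-3}\min_{\nu\in I}s_\nu$ oscillates $2^{k-1}$ times.*

*Proof:* Along the run, consider the continuous function

$$\varphi=\max_{\nu\in I}\ \max_{j\text{ in block }\nu}\ \frac{\max\{\Lambda\delta_{j,0},\delta_{j,1}\}}{s_\nu}.$$

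It is at least 1 at the first point, and at most $\Lambda\Gamma^{-3}<1$ at the last. Take the last point where $\varphi=1$. From there on, $\varphi\le1$. Let $(p,\rho)\in C$ be a target for this point. By (4), every index $j$ in a block $\nu\in I$ satisfies

$$\sqrt{p_j}\le\frac{\omega s_\nu}{\Lambda}=\frac{s_\nu}{8\omega^2D}. \tag{17}$$

For some such $j$, either $\Lambda\delta_{j,0}=s_\nu$ or $\delta_{j,1}=s_\nu$. In the first case $\sigma_{j,0}\ge s_\nu/\sqrt\omega$. In the second, (4) and (17) give $\omega\rho_j\ge7s_\nu/8$. So the target has a large pair, and hence the chosen pair $(j,\tau)$ of some block $\nu\in I$ is visible.

If $\tau=0$, then

$$\delta_{j,0}\ge\frac{\sqrt{p_j}}{\omega}\ge\frac{s_\nu}{4\omega^2D\Lambda}=\frac{s_\nu}\theta.$$

If $\tau=1$, then (4) and (17) give

$$\delta_{j,1}\ge\frac{s_\nu}{4\omega^2D}-\frac{s_\nu}{8\omega^2D}\ge\frac{s_\nu}\theta.$$

Restrict the remainder of the run to this block and divide it by $s_\nu$. The resulting curve satisfies the hypotheses of Lemma 3.2. ∎

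A method with several parameters can choose which of them to reduce last. We will assign one block to each parameter. The scales must ensure that each parameter is felt at least as strongly in its own block as in any other block we use. The next lemma, a form of duality for the assignment problem [12], supplies such scales.

**Lemma 4.2.** *Let $(w_{\nu i})$ be a $D\times D$ matrix with no zero row, whose entries are zero or powers of two. Suppose that the ratio of any two positive entries of a column is at most $W$. Then there are a nonempty set $I$ of rows, distinct columns $i(\nu)$ for $\nu\in I$, and powers of two $s_\nu\in[1,W^{D-1}]$ such that*

(i) *every positive entry in a row of $I$ lies in one of the columns $i(\nu)$, and*

(ii) *$w_{\nu,i(\nu')}/s_\nu\le w_{\nu',i(\nu')}/s_{\nu'}$ for all $\nu,\nu'\in I$.*

*Proof:* For a set $I$ of rows, let $J(I)$ be the set of columns having a positive entry in these rows. Choose a minimal nonempty $I$ with $|J(I)|\le|I|$. Every nonempty proper subset $I'$ has $|J(I')|>|I'|$, and no row is zero. Hence $|J(I)|=|I|$, and Hall's condition holds. Among the bijections $\nu\mapsto i(\nu)$ from $I$ to $J(I)$, take one that maximizes $\prod_\nu w_{\nu,i(\nu)}$. This product is positive, and (i) holds.

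Give the arc from $\nu$ to $\nu'$ the value

$$g_{\nu\nu'}=w_{\nu,i(\nu')}/w_{\nu',i(\nu')}.$$

The product of the values around a cycle is at most 1, since otherwise we could improve the bijection along that cycle. Let $s_\nu$ be the largest product along a path starting at $\nu$, the empty path having product 1. Then $s_\nu$ is a power of two in $[1,W^{D-1}]$. Moreover $s_\nu\ge g_{\nu\nu'}s_{\nu'}$, which is (ii). ∎

**Theorem 4.3.** *Let $k\ge2$, $D\ge1$ and $\omega\ge1$ be integers, and let $n=3(k+1)D$. There is a nonnegative integer $n\times n$ $P$-matrix $M$, with a unit diagonal and entries of $O(k+\log\omega D)$ bits, that has the following property.*

*Let $C$ be the convex cone generated by any $D$ targets, each of the form $(a,0)$ or $(0,b)$. Let $Q\ge1$ bound the ratio of any two positive components of the same generator. Then there are a rational vector $q$ with $\|q\|\le1$ and a rational $\epsilon>0$ such that every run in $N_\omega(C)$ to accuracy $\epsilon$ for* LCP$[M,q]$ *oscillates*

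$$2^{k-1}=2^{n/(3D)-2}$$

*times. The number $\epsilon$ and the components of $q$ have $O(k+\log\omega D+D\log2Q)$ bits.*

*Proof:* Let $M$ consist of $D$ blocks. Let $w_{\nu i}$ be the largest size of the $i$th generator in block $\nu$, rounded down to a power of two if it is positive. If row $\nu$ is zero, then all defects in block $\nu$ vanish on $N_\omega(C)$. In that case there is no run and nothing to prove.

Otherwise apply Lemma 4.2 with $W=2Q$. Multiply the resulting numbers $s_\nu$ by a common factor so that the largest equals $\Gamma^{-3}$. For $\nu\in I$, let $(j_\nu,\tau_\nu)$ be a pair at which generator $i(\nu)$ attains its largest size in block $\nu$. Set

$$q^\nu=s_\nu q(j_\nu,\tau_\nu)\ \ (\nu\in I),\qquad q^\nu=0\ \ (\nu\notin I),\qquad\epsilon=\Gamma^{-3}\min_{\nu\in I}s_\nu.$$

The bounds on $\|q\|$ and on the numbers of bits follow from Lemmas 3.2 and 4.2.

It remains to check the hypothesis of Lemma 4.1. Write a target in $C$ as a nonnegative combination of the generators. Let $t_i$ be the $i$th coefficient if the $i$th generator has the form $(0,b)$, and its square root otherwise. Every size of the target in block $\nu$ is at most $2\sum_it_iw_{\nu i}$. If the target has a large pair in a block $\nu\in I$, then for some $i$,

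$$\frac{t_iw_{\nu i}}{s_\nu}\ge\frac1{4\omega D}.$$

By (i) of Lemma 4.2, $i=i(\nu')$ for some $\nu'\in I$. Since the generators are nonnegative, (ii) of that lemma gives

$$\frac{\sigma_{j_{\nu'},\tau_{\nu'}}}{s_{\nu'}}\ge\frac{t_iw_{\nu'i}}{s_{\nu'}}\ge\frac{t_iw_{\nu i}}{s_\nu}\ge\frac1{4\omega D}.$$

Thus the chosen pair of block $\nu'$ is visible. ∎

The system (2) is the case $D=2$. Larger values of $D$ cover methods that switch among, or mix, several weight vectors prepared in advance. Lemma 2.1 now yields:

**Corollary 4.4.** *For the instance of Theorem 4.3, a run made of polynomial arcs of degree at most $d$ has at least $2^{n/(3D)-2}/d$ arcs. A sequence of damped Newton steps as in Lemma 2.1(ii), leading from a cold point to an $\epsilon$-solution, has at least $2^{n/(3D)-2}$ steps.*

Suppose in particular that the generators are computed from $M$ in polynomial time, that $\log\omega$ is polynomial in $n$, and that $D\le n^{1-\gamma}$ for a fixed $\gamma>0$. Then the length of $(M,q)$ and $\log(1/\epsilon)$ are polynomial in $n$, while the number of segments or Newton steps is at least $2^{n^\gamma/3-2}$.

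The vector $q$ in Theorem 4.3 is chosen after the weights, so one might hope to escape the bound by drawing the weights at random. The next theorem rules this out for monotone schedules fixed in advance. Call a set of targets a *chain* if it is totally ordered componentwise. Examples are the ray $\{(ta,tb):t\ge0\}$ and any schedule in which all $2n$ components decrease, each at its own rate. No bound on the length of the weights is needed here.

**Theorem 4.5.** *Let $k\ge2$, $m\ge1$ and $\omega\ge1$ be integers. Let $M$ consist of $m$ blocks, with $D=1$ in* (16)*. Draw the parts $q^\nu=\Gamma^{-3}q(j_\nu,\tau_\nu)$ independently, each pair being uniform among the $6(k+1)$ pairs of its block. Then for every chain $C$, with probability at least*

$$1-\exp\Big(-\frac m{6(k+1)}\Big),$$

*every run in $N_\omega(C)$ to accuracy $\Gamma^{-6}$ oscillates $2^{k-1}$ times. The same holds for a random chain independent of $q$.*

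*Proof:* Give each block the scale $\Gamma^{-3}$, and fix a block $\nu$. As the target ranges over $C$, the sets of its large pairs in this block are nested subsets of a finite set. Hence some pair belongs to all of these sets that are nonempty. This pair depends only on $C$, and it is the one drawn with probability $1/(6k+6)$.

Large pairs are visible, so in that event Lemma 4.1 applies with $I=\{\nu\}$. The $m$ events are independent, which gives the stated probability. For a random chain, condition on the chain. ∎

For example, $m=6k(k+1)$ gives $2^{\Omega(n^{1/3})}$ oscillations with probability at least $1-\exp(-k)$.

Finally, we compare the lower bound with the handicap. Part (i) below is a routine consequence of the standard estimate for Newton directions in [10]. We include it to show that the exponent in (ii) cannot be raised. It concerns the existence of a polygon, not an algorithm for finding one.

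**Theorem 4.6.** *Fix $\omega\ge2$.*

(i) *Let $M$ be an $n\times n$ $P$-matrix with handicap at most $\kappa$, and let $C=\{(\mu e,0):\mu\ge0\}$. For every $q$ and every $\epsilon\in(0,1)$, there is a polygonal run in $N_\omega(C)$ to accuracy $\epsilon$ with at most*

$$\big\lceil8\sqrt{(1+2\kappa)n}\,\ln(1/\epsilon)\big\rceil$$

*segments.*

(ii) *For arbitrarily large $\kappa$, there are a $P$-matrix of order $O(\log\kappa)$ and handicap at most $\kappa$, and an $\epsilon$ with $\log(1/\epsilon)=O(\log\kappa)$, that have the following property. For every $a>0$ there is a $q$ such that every polygonal run in $N_\omega(\{(\mu a,0):\mu\ge0\})$ to accuracy $\epsilon$ has*

$$\Omega\big(\sqrt\kappa/\log^{5/2}\kappa\big)$$

*segments.*

*Proof:* (i): The central path $F(x,y)=(\mu e,0)$ exists and is smooth for $\mu>0$ [10; 11]. Let a dot denote differentiation with respect to $\ln\mu$, and put $\alpha_j=\dot x_j/x_j$ and $\beta_j=\dot y_j/y_j$. Then

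$$\alpha_j+\beta_j=1,\qquad\dot y=M\dot x,\qquad\dot x_j\dot y_j=\mu\alpha_j\beta_j\le\mu/4.$$

By (3), $\sum_j\alpha_j\beta_j\ge-\kappa n$. Hence

$$\sum_j(\alpha_j^2+\beta_j^2)\le(1+2\kappa)n.$$

Divide the range $2\ln\epsilon\le\ln\mu\le0$ into intervals of length at most $1/(4\sqrt{(1+2\kappa)n})$, and join the corresponding points of the path by chords. Along each chord, every coordinate stays within a factor $\exp(1/4)$ of its initial value. Every product therefore stays within a factor 2, and the residual is zero.

(ii): Take $M=M_0$ with $D=1$, and put $\epsilon=\Gamma^{-6}$ and $\kappa=n_0\Gamma^2/16$. By Lemma 3.1 the handicap is at most $\kappa$, and by (5) we have $\kappa=\Theta(k^54^k)$. Theorem 4.5 with $m=1$ provides a $q$ for which every polygonal run has at least $2^{k-1}$ segments. ∎

## 5. Concluding remarks

(A) The weights cannot be allowed to depend arbitrarily on $q$. If $(x^*,y^*)$ is the solution, $b>0$ and $a=X^*b$, then the ray

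$$\{(x^*,\,y^*+tb):t\ge0\}$$

solves (2) with $\mu=\zeta=t$, so a single segment suffices. Some restriction on $D$ is necessary too. The $2n$ unit vectors generate all targets, and then every segment in $R^{2n}_+$ lies in the neighborhood.

(B) Our results concern a class of methods, and they do not show that $P$-matrix complementarity problems are hard. The instances above are easy to solve once one knows where the cycle has been cut. The results also leave out methods that recompute their weights from $q$ or from the iterates, and potential reduction methods whose iterates leave the neighborhoods (4). They do show that a polynomial method for $P$-matrices cannot be obtained within these neighborhoods of (2) by scaling the matrix, by choosing the weights and the start from the matrix, or by improving the control of $\mu$ and $\zeta$.
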